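# On the problem solved by Lian's smoothed exact penalty function of order less than one half

Claude

*Autonomous unpublished manuscript*

**Abstract** Lian's smoothing method for the exact penalty function of order $v$ was proved to converge for $v>\frac12$, and was also tested with $v=\frac13$. We determine what it computes when $0<v<\frac12$. Let $q\to\infty$ and $\varepsilon\to0$ be the penalty and smoothing parameters, and let $\tau=q\varepsilon^v$. Under a compactness assumption and error bounds for the faces of the feasible set, the smoothed problem agrees, up to $O(\varepsilon(1+\tau))$, with the minimization of $f-\tau W$ over the feasible set. Here $W$ is an explicit reward for active constraints, proportional to their number when their gradients are independent. Under the constant rank condition this gives a sharp threshold on $\tau$ for convergence to a solution. For analytic convex programs on a compact domain, with $\tau\to0$, global minimizers approach extreme points of the solution set. For affine constraints, every basic solution, feasible or not, is a limit of local minimizers.

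**Keywords** constrained nonlinear programming, lower order penalty function, smoothing method, active constraints, $\ell_0$ regularization

**2020 Mathematics Subject Classification** 90C30

## 0 Introduction

We study the problem

$$[P]\qquad \min f(x)\quad \text{s.t. } g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},$$

with $f,g_i\in C^2(\mathbb R^n)$. Its feasible set is denoted by $G_0$ and its optimal value by $f^*$. We put $u^+=\max\{u,0\}$ and $I^0(x)=\{i\mid g_i(x)=0\}$.

The $l_1$ exact penalty function goes back to Zangwill [1]. The lower order function $f+q\sum_i(g_i^+)^v$, $0<v<1$, was studied in [2], and smoothings for $v=\frac12$ were given in [2,3]. For general $v$, Lian [4] introduced a smoothing which can be written as

$$\varphi_{q,\varepsilon,v}(x)=f(x)+q\varepsilon^v\sum_{i=1}^m\psi\big(g_i(x)/\varepsilon\big),\qquad
\psi(t)=\begin{cases}0,&t<0,\\ \frac{2v-1}{v+2}\,t^{v+2},&0\le t<1,\\ t^v+t^{v-1}-\frac5{v+2},&t\ge1.\end{cases}\tag{0.1}$$

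Algorithm 2.1 of [4] minimizes (0.1) with $q_k=q_0N^k$ and $\varepsilon_k=\varepsilon_0\eta^k$, where $N>1>\eta>0$. The error estimates of [4] have order $mq\varepsilon^v$. Its convergence theorem yields Fritz John limit points for $v>\frac12$, provided $f$ is coercive and the penalty values stay bounded. Other smoothings were proposed in [5,6], and Dolgopolik [7] gave a general convergence theory. The usual analysis rests on a uniform bound for the smoothing error, so it says little about the minimizers unless that bound tends to zero.

Each example in [4] is also run with $v=\frac13$. For $v<\frac12$ the coefficient $2v-1$ is negative, so (0.1) rewards a small violation of a constraint. This leads to our question: *which problem does the method solve in this range?*

We show that the term of order $q\varepsilon^v$, usually treated as an error, is a second objective. The main result, Theorem 1.1, identifies this objective under Assumptions 1 and 2 below. It needs no convexity, second order condition or strict complementarity. For the constraints $x\ge0$, the problem obtained is the $\ell_0$ regularization of $[P]$. To our knowledge, these results have not appeared before.

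Several ideas come from earlier work. Matching a lower bound with a recovery sequence is the standard scheme of $\Gamma$-convergence [8]. Rescaling around a limit point is used for convex penalties in [9,10]. Narrow wells are used deliberately to approximate the $\ell_0$ function in [11], and smooth constrained reformulations of $\ell_0$ problems are given in [12]. Theorem 2.3(a) resembles the fact that basic feasible solutions are local minimizers in $\ell_p$ minimization [13], but it also covers infeasible points.

Section 1 derives the hidden problem and the error estimate. Section 2 describes the limits of global and local minimizers. Section 3 contains examples.

## 1 The problem behind the smoothed penalty function

From now on $0<v<\frac12$. Let

$$\theta=\frac{1-v}{v}>1,\qquad \delta=-\psi(\theta)=\frac5{v+2}-\frac1{v^v(1-v)^{1-v}}.$$

The function $\psi$ is $C^1$, with $\psi'(t)=(2v-1)t^{v+1}$ on $[0,1]$ and $\psi'(t)=vt^{v-2}(t-\theta)$ on $[1,\infty)$. Thus $\psi$ decreases strictly on $[0,\theta]$ and then increases strictly to $+\infty$. In particular $\delta>0$, and

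$$\psi\ge-\delta,\qquad \psi\le0\ \text{ on }(-\infty,\theta],\qquad \psi(t)\ge(t^+)^v-3.\tag{1.1}$$

Fix positive sequences $q_k\to\infty$ and $\varepsilon_k\to0$, and write

$$\tau_k=q_k\varepsilon_k^v,\qquad \omega_k=\varepsilon_k(1+\tau_k),\qquad S_k(y)=\sum_{i=1}^m\psi\big(g_i(y)/\varepsilon_k\big),\qquad \varphi_k=f+\tau_kS_k.$$

Note that $\omega_k/\tau_k=\varepsilon_k^{1-v}/q_k+\varepsilon_k\to0$. The smoothed problem is

$$[SP]_k\qquad \min_{y\in X}\varphi_k(y).$$

**Assumption 1** *$G_0\neq\emptyset$, and one of the following holds:*

*(i) $X$ is compact and $G_0\subset\operatorname{int}X$;*

*(ii) $X=\mathbb R^n$, $f$ is coercive and $\{\tau_k\}$ is bounded.*

For $J\subset I$, define the face $F_J=\{x\in G_0\mid g_i(x)=0,\ i\in J\}$ and the residuals

$$e(y)=\max_{i\in I}g_i^+(y),\qquad e_J(y)=\max\Big\{e(y),\ \max_{i\in J}|g_i(y)|\Big\}.$$

Empty sums and empty maxima are zero.

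**Assumption 2** *For each $\bar x\in G_0$ there are $\kappa>0$ and an open neighborhood $U$ of $\bar x$ such that*

$$\operatorname{dist}(y,F_J)\le\kappa\, e_J(y)\quad\text{for all } y\in U,\ J\subset I^0(\bar x).\tag{1.2}$$

By Lemma 1.3 below, Assumption 2 holds for arbitrary affine constraints. It also holds when the active gradients are independent at every feasible point.

**Definition 1.1** *The reward at $x\in\mathbb R^n$ is*

$$W(x)=-\inf_{d\in\mathbb R^n}\Phi_x(d),\qquad\text{where}\quad \Phi_x(d)=\sum_{i\in I^0(x)}\psi\big(\nabla g_i(x)^Td\big).$$

**Lemma 1.1** *Let $A$ be the matrix with rows $\nabla g_i(x)^T$, $i\in I^0(x)$.*

*(a) $\Phi_x$ attains its infimum, and $Ad$ is bounded on the set of its minimizers $d$.*

*(b) Let $d$ minimize $\Phi_x$. If $Aw\le0$, and $(Aw)_i=0$ whenever $(Ad)_i>0$, then $Aw=0$.*

*(c) $\delta\operatorname{rank}A\le W(x)\le\delta|I^0(x)|$. In particular, $W(x)=\delta|I^0(x)|$ if the active gradients are independent.*

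**Proof** Suppose that $Aw\le0$, $Aw\ne0$, and $(Ad)_i\le0$ whenever $(Aw)_i<0$. Increase $s$ from $0$ until one of the coordinates $(A(d-sw))_i$ with $(Aw)_i<0$ first reaches $\theta$. The remaining coordinates do not move. By (1.1),

$$\Phi_x(d-sw)\le\Phi_x(d)-\delta.\tag{1.3}$$

This proves (b).

Let $\{d^k\}$ be a minimizing sequence. By (1.1), the coordinates of $Ad^k$ are bounded above. If $\{Ad^k\}$ were unbounded, then along a subsequence $\|Ad^k\|\to\infty$ and $Ad^k/\|Ad^k\|\to Aw$, with $Aw\le0$ and $Aw\ne0$. Then (1.3) would apply to $d^k$ for large $k$ in this subsequence, which is impossible. So every minimizing sequence has a bounded image under $A$, and (a) follows.

The polyhedron $\{t\in\operatorname{range}A\mid t_i\le\theta\ \text{for all } i\}$ is nonempty and contains no line. It therefore has a vertex, where at least $\operatorname{rank}A$ coordinates equal $\theta$. Now (c) follows from (1.1). ∎

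**Lemma 1.2** *Suppose that Assumption 2 holds, and let $x^k\to\bar x$ in $G_0$. Along a subsequence, $I^0(x^k)$ is a fixed set $J\subset I^0(\bar x)$, and there is a bounded sequence of minimizers $d^k$ of $\Phi_{x^k}$ with*

$$\nabla g_i(x^k)^Td^k\le-1,\qquad i\in I^0(\bar x)\setminus J.\tag{1.4}$$

*Consequently $W$ is upper semicontinuous on $G_0$.*

**Proof** We may assume that $x^k\in U$ and $I^0(x^k)=J$. Let $A_k$ have rows $\nabla g_i(x^k)^T$, $i\in J$.

*Step 1.* Let $H\subset J$ and $d\in\mathbb R^n$, and put

$$\rho=\max\Big\{\max_{i\in J}(A_kd)_i^+,\ \max_{i\in H}|(A_kd)_i|\Big\}.$$

For fixed $k$ and $s\downarrow0$, we have $e_H(x^k+sd)=s\rho+o(s)$. Let $x^k+sw_s$ be a point of $F_H$ nearest to $x^k+sd$. By (1.2), $w_s$ has a limit point $w$, and

$$A_kw\le0,\qquad (A_kw)_i=0\ \ (i\in H),\qquad \|d-w\|\le\kappa\rho.\tag{1.5}$$

*Step 2.* Apply Step 1 to a minimizer $d$ of $\Phi_{x^k}$, with $H=\{i\mid (A_kd)_i>0\}$. Since $\Phi_{x^k}(d)\le0$, (1.1) gives $\rho\le(3m)^{1/v}$. By Lemma 1.1(b), $A_kw=0$. Hence $\hat d^k=d-w$ is a minimizer of norm at most $\kappa(3m)^{1/v}$.

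*Step 3.* Let $J\subsetneq H\subset I^0(\bar x)$. We claim that, along a subsequence, there are $u^k\in\ker A_k$ converging to a vector $u$ such that $\nabla g_i(\bar x)^Tu\le0$ for all $i\in H$, with at least one strict inequality.

Put $r_k=\max_{i\in H}|g_i(x^k)|$, so that $0<r_k\to0$. Let $z^k$ be a point of $F_H$ nearest to $x^k$, and let $\tilde u^k=(x^k-z^k)/r_k$. Then $\|\tilde u^k\|\le\kappa$, and Taylor's formula gives

$$\nabla g_i(x^k)^T\tilde u^k=g_i(x^k)/r_k+o(1),\qquad i\in H.$$

Thus any limit point $u$ of $\{\tilde u^k\}$ has the required signs, and $A_k\tilde u^k\to0$. Step 1, applied with the index set $J$, gives $u^k\in\ker A_k$ with $u^k-\tilde u^k\to0$. This proves the claim.

*Step 4.* Start with $H_1=I^0(\bar x)$. As long as $H_j\ne J$, take $u_j^k\to u_j$ from Step 3 and set

$$H_{j+1}=\{i\in H_j\mid\nabla g_i(\bar x)^Tu_j=0\}.$$

We have $J\subset H_{j+1}\subsetneq H_j$, so the process ends at $J$. For small $\gamma>0$, the vector $\sum_j\gamma^ju_j$ has a negative inner product with each $\nabla g_i(\bar x)$, $i\in I^0(\bar x)\setminus J$. For a sufficiently large constant $M$ and large $k$, the minimizers

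$$d^k=\hat d^k+M\sum_j\gamma^ju_j^k$$

therefore satisfy (1.4).

Finally, begin with a subsequence on which $W(x^k)$ tends to its upper limit, and let $d$ be a limit point of $\{d^k\}$. By (1.4), the indices outside $J$ contribute nothing to $\Phi_{\bar x}(d)$. Hence $W(\bar x)\ge-\Phi_{\bar x}(d)=\limsup W(x^k)$. ∎

Janin's constant rank constraint qualification (CRCQ) [14] holds at $\bar x\in G_0$ if, for each $J\subset I^0(\bar x)$, the rank of $\{\nabla g_i(x)\}_{i\in J}$ is constant near $\bar x$.

**Lemma 1.3** *If CRCQ holds at $\bar x$, then (1.2) holds at $\bar x$, and near $\bar x$ the value $W(x)$ depends only on $I^0(x)$.*

**Proof** We use the following result of [15] (see also [16]). If a $C^2$ system of equalities and inequalities satisfies CRCQ at a solution, then near that solution the distance to the solution set is at most a constant times the largest violation. Applying it to the systems defining the faces $F_J$ gives (1.2).

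Let $J\subset I^0(\bar x)$, and let $B\subset J$ index a maximal independent family of gradients at $\bar x$. By the constant rank theorem, $g_J=h\circ g_B$ near $\bar x$ for some $C^1$ map $h$, where $g_J=(g_i)_{i\in J}$. At every nearby $x$ with $I^0(x)=J$, the range of $Dg_J(x)$ equals the range of $Dh(0)$. This range determines $W(x)$. ∎

Under Assumptions 1 and 2, Lemmas 1.1 and 1.2 show that the problem

$$[RP]_\tau\qquad V(\tau)=\min_{x\in G_0}\big\{f(x)-\tau W(x)\big\}$$

has a solution for every $\tau\ge0$. Since $\varphi_k\ge f-m\delta\tau_k$, so does $[SP]_k$.

**Theorem 1.1** *Suppose that Assumptions 1 and 2 hold, and let $y^k$ be a global solution of $[SP]_k$. Then $\{y^k\}$ is bounded and*

$$\varphi_k(y^k)=V(\tau_k)+O(\omega_k).\tag{1.6}$$

*Moreover, there are $x^k\in G_0$ such that*

$$\|y^k-x^k\|=O(\varepsilon_k),\qquad f(x^k)-\tau_kW(x^k)=V(\tau_k)+O(\omega_k),\qquad S_k(y^k)+W(x^k)\to0.\tag{1.7}$$

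**Proof** An $O$-estimate holds if every subsequence has a further subsequence on which it holds. We may therefore pass to subsequences freely.

Let $z^k$ solve $[RP]_{\tau_k}$. Since $f(z^k)\le f^*+m\delta\tau_k$, Assumption 1 allows us to assume that $z^k\to\bar z\in G_0$. Take $J$ and $d^k$ from Lemma 1.2. For large $k$, the point $z^k+\varepsilon_kd^k$ lies in $X$. By (1.4) and continuity, $g_i$ is negative there for every $i\notin J$. As $\psi$ is locally Lipschitz,

$$S_k(z^k+\varepsilon_kd^k)=\Phi_{z^k}(d^k)+O(\varepsilon_k)=-W(z^k)+O(\varepsilon_k).$$

Therefore

$$\varphi_k(y^k)\le V(\tau_k)+O(\omega_k).\tag{1.8}$$

For the lower bound, note that $\varphi_k(y^k)\le f^*$. With (1.1) this gives

$$f(y^k)\le f^*+m\delta\tau_k,\qquad q_k\,e(y^k)^v\le f^*-f(y^k)+3mq_k\varepsilon_k^v.\tag{1.9}$$

Hence $\{y^k\}$ is bounded and $e(y^k)\to0$. We may assume that $y^k\to\bar x\in G_0$.

Let $H_k=\{i\mid g_i(y^k)>0\}$. For large $k$ we have $H_k\subset I^0(\bar x)$. Let $x^k$ be a point of $F_{H_k}$ nearest to $y^k$. Since $e_{H_k}(y^k)=e(y^k)$, (1.2) gives $\|y^k-x^k\|\le\kappa e(y^k)$. So, for some constant $C$ and large $k$,

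$$f^*-f(y^k)\le f(x^k)-f(y^k)\le Ce(y^k)\le\tfrac12q_k\,e(y^k)^v.$$

By (1.9), $e(y^k)\le(6m)^{1/v}\varepsilon_k$. Thus $y^k=x^k+\varepsilon_kw^k$ with $\{w^k\}$ bounded.

Every constraint violated at $y^k$ is active at $x^k$. Hence

$$S_k(y^k)=\Phi_{x^k}(w^k)+O(\varepsilon_k)\ge-W(x^k)-O(\varepsilon_k),$$

and so

$$V(\tau_k)\le f(x^k)-\tau_kW(x^k)\le\varphi_k(y^k)+O(\omega_k).$$

Together with (1.8), this proves (1.6) and the second estimate in (1.7). Subtracting these two estimates gives $\tau_k\big(S_k(y^k)+W(x^k)\big)=O(\omega_k)$. The last assertion follows because $\omega_k/\tau_k\to0$. ∎

**Remark** For the constraints $x\ge0$, Lemma 1.1(c) gives $W(x)=\delta(n-\|x\|_0)$, where $\|x\|_0$ counts the nonzero coordinates. Up to an additive constant, $[RP]_\tau$ is then $\min_{x\ge0}\{f(x)+\delta\tau\|x\|_0\}$.

## 2 Limits of the smoothing method

We consider Algorithm 2.1 of [4] with its stopping test removed. There $\tau_k=\tau_0(N\eta^v)^k$, so the three cases below correspond to $N\eta^v<1$, $N\eta^v=1$ and $N\eta^v>1$. Until Theorem 2.3, $y^k$ denotes a global solution of $[SP]_k$.

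**Theorem 2.1** *Suppose that Assumptions 1 and 2 hold and that $\tau_k\to\tau\in[0,\infty]$. Let $\bar x$ be a limit point of $\{y^k\}$.*

*(a) If $\tau=0$, then $\bar x$ solves $[P]$ and maximizes $W$ among the solutions of $[P]$.*

*(b) If $0<\tau<\infty$, then $\bar x$ solves $[RP]_\tau$.*

*(c) If $\tau=\infty$, so that $X$ is compact, then $\bar x$ maximizes $W$ on $G_0$. If also $\tau_k\varepsilon_k\to0$, then $\bar x$ minimizes $f$ among these maximizers.*

*In every case, $W(x^k)\to W(\bar x)$ and $S_k(y^k)\to-W(\bar x)$ along any subsequence with $y^k\to\bar x$, where $x^k$ is as in Theorem 1.1.*

**Proof** Along such a subsequence $x^k\to\bar x$. For all $z\in G_0$, (1.7) gives

$$f(x^k)-\tau_kW(x^k)\le f(z)-\tau_kW(z)+O(\omega_k).\tag{2.1}$$

Part (b) follows from the upper semicontinuity of $W$.

If $\tau=0$, then (2.1) gives $f(\bar x)=f^*$. For an optimal $z$ we have $f(x^k)\ge f(z)$, so $W(x^k)\ge W(z)-O(\omega_k/\tau_k)$. Upper semicontinuity gives (a).

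If $\tau=\infty$, divide (2.1) by $\tau_k$ to obtain $W(\bar x)\ge W(z)$. If $z$ maximizes $W$, then (2.1) also gives $f(x^k)\le f(z)+O(\omega_k)$. This proves (c).

In each case, the choice $z=\bar x$ yields $\liminf W(x^k)\ge W(\bar x)$. Lemma 1.2 and (1.7) give the last assertion. ∎

Let $W^*$ be the maximum of $W$ over the solutions of $[P]$. With $\inf\emptyset=\infty$, define

$$\tau^*=\inf\left\{\frac{f(x)-f^*}{W(x)-W^*}\ \middle|\ x\in G_0,\ W(x)>W^*\right\}.$$

**Corollary 2.1** *Suppose that Assumption 1 holds, CRCQ holds on $G_0$, and $\tau_k\to\tau\in[0,\infty]$. Then $\tau^*>0$. If $\tau<\tau^*$, then*

$$\varphi_k(y^k)=f^*-W^*q_k\varepsilon_k^v+O(\varepsilon_k),\qquad |f(y^k)-f^*|+e(y^k)=O(\varepsilon_k).$$

*If $\tau>\tau^*$, then no limit point of $\{y^k\}$ solves $[P]$.*

**Proof** On the compact set $K=\{x\in G_0\mid f(x)\le f^*+1\}$, the function $W$ is upper semicontinuous and, by Lemma 1.3, takes finitely many values. Thus $\{x\in K\mid W(x)>W^*\}$ is compact. It contains no solution, so $f-f^*$ is bounded away from zero on it. Since $0\le W\le m\delta$, we get $\tau^*>0$.

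Let $\tau<\tau^*$. For all $x\in G_0$, the definition of $\tau^*$ gives

$$f(x)-\tau_kW(x)-(f^*-\tau_kW^*)\ge(1-\tau_k/\tau^*)\,(f(x)-f^*).$$

Hence $V(\tau_k)=f^*-\tau_kW^*$ for large $k$, and (1.7) gives $f(x^k)-f^*=O(\varepsilon_k)$. Both estimates now follow from Theorem 1.1.

If $\tau^*<\tau<\infty$, then $V(\tau)<f^*-\tau W^*$. If $\tau^*<\tau=\infty$, then $\max_{G_0}W>W^*$. In either case Theorem 2.1 excludes the solutions of $[P]$. ∎

So $q_k\varepsilon_k^v$ need not tend to zero. Below the threshold the objective error is $O(\varepsilon)$, whereas the estimates of [4] have order $q\varepsilon^v$. In the regular case we can find the coefficient of $\varepsilon$.

**Corollary 2.2** *Suppose that Assumptions 1 and 2 hold, $\tau_k\to\tau<\infty$ and $y^k\to\bar x$. Let the gradients $\nabla g_i(\bar x)$, $i\in J=I^0(\bar x)$, be independent. Then $\nabla f(\bar x)+\sum_{i\in J}\lambda_i\nabla g_i(\bar x)=0$ for some real $\lambda_i$, and*

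$$\frac{g_i(y^k)}{\varepsilon_k}\to\theta\quad(i\in J),\qquad f(y^k)=f(\bar x)-\theta\varepsilon_k\sum_{i\in J}\lambda_i+o(\varepsilon_k).$$

**Proof** Near $\bar x$ we have $W(x)=\delta|I^0(x)|$. By Theorem 2.1, $\bar x$ minimizes $f$ among the feasible points with the same reward. It is therefore a local minimizer of $f$ on $\{g_J=0\}$, which gives the multipliers.

Since $S_k(y^k)\to-\delta|J|$, each term with $i\in J$ tends to $-\delta$. This gives the first limit. Since $W(x^k)\to\delta|J|$, we have $I^0(x^k)=J$ and $f(x^k)\ge f(\bar x)$ for large $k$.

Let $L=f+\sum_{i\in J}\lambda_ig_i$. From $\nabla L(\bar x)=0$ and $\|y^k-x^k\|=O(\varepsilon_k)$ we get

$$L(y^k)=L(x^k)+o(\varepsilon_k)\ge f(\bar x)+o(\varepsilon_k).$$

This is the required lower bound for $f(y^k)$.

By the implicit function theorem there are $z^k=\bar x+O(\varepsilon_k)$ with $g_i(z^k)=\theta\varepsilon_k$ for $i\in J$. For large $k$ we have $S_k(z^k)=-\delta|J|\le S_k(y^k)$, so $f(y^k)\le f(z^k)$. Now $L(z^k)=f(\bar x)+o(\varepsilon_k)$ gives the upper bound. ∎

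**Remark** Recall that $\theta>1$. If $J\ne\emptyset$ in Corollary 2.2, then $y^k$ eventually fails to be $\varepsilon_k$-feasible, so Theorem 1.4 of [4] does not apply to it.

In linear programming, the exponential penalty selects a central point of the optimal face [9,10]. The function (0.1) makes the opposite choice, and this needs no constraint qualification.

**Theorem 2.2** *Suppose that Assumption 1(i) holds, that $f$ and all $g_i$ are convex and real analytic, and that $\tau_k\to0$. Then every limit point of $\{y^k\}$ is an extreme point of the solution set of $[P]$. For a linear program it is an optimal vertex.*

**Proof** Let $y^k\to\bar x$ along a subsequence. The inequalities (1.9) do not use Assumption 2, and they show that $\bar x$ is optimal.

Suppose that $\bar x\pm w$ are optimal for some $w\ne0$, and let $J=I^0(\bar x)$. By convexity, $f$ and the $g_i$, $i\in J$, are constant on $[\bar x-w,\bar x+w]$. By analyticity they are constant on the whole line. A finite convex function that is constant on one line is constant on each parallel line [17, Theorem 8.6]. So these functions are invariant under translation along $w$.

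Choose $s_1>0$ with $[\bar x,\bar x+s_1w]\subset\operatorname{int}X$ and $\bar x+s_1w\notin G_0$. For large $k$, the segment $[y^k,y^k+s_1w]$ lies in $X$. Moreover, $\max_{i\notin J}g_i(y^k+sw)$ is negative at $s=0$ and exceeds $\theta\varepsilon_k$ at $s=s_1$. At some intermediate $s$ it equals $\theta\varepsilon_k$. Then (1.1) gives $\varphi_k(y^k+sw)\le\varphi_k(y^k)-\delta\tau_k$, a contradiction. ∎

We turn to local minimizers. Here a small $\tau_k$ does not prevent wrong limits.

**Theorem 2.3** *Let $\bar x\in\mathbb R^n$ and $J=I^0(\bar x)$. Suppose that one of the following holds:*

*(a) the gradients $\nabla g_i(\bar x)$, $i\in J$, span $\mathbb R^n$, where $\bar x$ may be infeasible;*

*(b) $\bar x\in G_0$ satisfies CRCQ and is a strict local minimizer of $f$ on $F_J$, and $\{\tau_k\}$ is bounded.*

*Then for all large $k$ there are local minimizers $y^k$ of $\varphi_k$ on $\mathbb R^n$, with $y^k\to\bar x$.*

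**Proof** (a) By Lemma 1.1(a), some closed ball $B$ contains all minimizers of $\Phi_{\bar x}$ in its interior. Uniformly for $d\in B$,

$$\tau_k^{-1}\big(\varphi_k(\bar x+\varepsilon_kd)-\varphi_k(\bar x)\big)\to\Phi_{\bar x}(d).$$

Indeed, $f$ contributes $O(\varepsilon_k/\tau_k)$, and constraints with $g_i(\bar x)<0$ eventually contribute nothing. Those with $g_i(\bar x)>0$ contribute $o(1)$, because $\psi'(t)\to0$ as $t\to\infty$. So for large $k$ the left side attains its minimum over $B$ at an interior point $d^k$. Take $y^k=\bar x+\varepsilon_kd^k$.

(b) Let $B_r$ be the closed ball of radius $r$ about $\bar x$. By Lemma 1.3 we can choose $r$ so that, within $B_{3r}$, the bound (1.2) holds, $g_i<0$ for $i\notin J$, $W$ is constant on $F_J$, and $\bar x$ is the only minimizer of $f$ on $F_J$. Uniformly for $x\in F_J\cap B_{2r}$ and bounded $d$,

$$\varphi_k(x+\varepsilon_kd)=f(x)+\tau_k\Phi_x(d)+O(\varepsilon_k).\tag{2.2}$$

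By Lemma 1.1(a), there is $\beta>0$ with $|\nabla g_i(\bar x)^Td|<\beta$ for all $i\in J$ and all minimizers $d$ of $\Phi_{\bar x}$. Fix one such minimizer $\bar d$. Let $y^k$ minimize $\varphi_k$ on the compact set

$$T_k=\{y\in B_r\mid |g_i(y)|\le\beta\varepsilon_k,\ i\in J\}.$$

By (1.2), $y^k=x^k+\varepsilon_kd^k$ with $x^k\in F_J$ and $\|d^k\|\le\kappa\beta$.

For large $k$ we have $\bar x+\varepsilon_k\bar d\in T_k$ and $\Phi_{x^k}(d^k)\ge-W(\bar x)=\Phi_{\bar x}(\bar d)$. So (2.2) gives $f(x^k)\le f(\bar x)+O(\varepsilon_k)$, and hence $x^k\to\bar x$.

It follows that $x^k+\varepsilon_k\bar d\in T_k$ for large $k$. Comparing $y^k$ with this point gives

$$\Phi_{x^k}(d^k)\le\Phi_{x^k}(\bar d)+O(\varepsilon_k/\tau_k).$$

Thus every limit point of $\{d^k\}$ minimizes $\Phi_{\bar x}$. By the choice of $\beta$, the point $y^k$ is interior to $T_k$ for large $k$, so it is a local minimizer. ∎

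**Corollary 2.3** *Let the $g_i$ be affine. Then every basic solution, feasible or not, is a limit of local minimizers of $\varphi_k$. If moreover $f$ is strictly convex and $\{\tau_k\}$ is bounded, then a feasible point is such a limit if and only if it minimizes $f$ on some face of $G_0$.*

**Proof** A basic solution is a point whose active gradients span $\mathbb R^n$, so the first claim is Theorem 2.3(a).

Let $\bar x\in G_0$ and $J=I^0(\bar x)$. If $\bar x$ minimizes $f$ on a face, then it is the unique minimizer on the smallest face containing it, which is $F_J$. So Theorem 2.3(b) applies.

Conversely, let local minimizers $y^k$ tend to $\bar x$. For large $k$, stationarity places $\nabla f(y^k)$ in the fixed subspace spanned by the $\nabla g_i$, $i\in J$. Hence $\nabla f(\bar x)$ lies in it too, and $\bar x$ minimizes $f$ on $F_J$ by convexity. ∎

These are existence results. We do not determine which local minimizer a particular quasi-Newton solver will reach.

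## 3 Examples

**Example 3.1** (*Convergence to a point that is not a Fritz John point*) Let $X=\mathbb R$, $f(x)=(x+1)^2$ and $g_1(x)=x$. Then $W^*=0$ and $\tau^*=1/\delta$. Choose $N\eta^v=1$ and $q_0\varepsilon_0^v>1/\delta$. The objective is coercive and the values $\varphi_k(y^k)$ are bounded, yet the global minimizers tend to $0$ by Theorem 2.1(b). Since $f'(0)=2$ and $g_1'(0)=1$, this is not a Fritz John point. Hence the convergence theorem of [4] extends to no $v<\frac12$.

**Example 3.2** (*Example 3.3 in* [4]) Consider

$$\begin{aligned}\min\ &x_1^2+x_2^2-\cos17x_1-\cos17x_2+3\\ \text{s.t. }&(x_1-2)^2+x_2^2\le1.6^2,\quad x_1^2+(x_2-3)^2\le2.7^2,\quad 0\le x_1,x_2\le2.\end{aligned}$$

Take $X=[-1,3]^2$ and $v=\frac13$, so that $\delta\approx0.2530$. The active gradients are independent on $G_0$. The solution reported in [4] is about $(0.7255,0.3993)$, with one active constraint and $f^*\approx1.8376$.

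The feasible set has three corners. The best is $c\approx(0.4355,0.3354)$, with $f(c)\approx2.0321$, while $f\ge5$ at the other two. Using the reported solution, we obtain $\tau^*=(f(c)-f^*)/\delta\approx0.77$. Table 1 gives the limits of the global minimizers that follow from Theorem 2.1.

**Table 1** Limits for two parameter choices taken from [4]

| Parameters | $N\eta^v$ | Limit |
|---|---|---|
| $N=3,\ \eta=0.01$ (used there for this problem) | $0.65$ | the solution |
| $N=20,\ \eta=0.01$ (used there for Example 3.1) | $4.31$ | the corner $c$ |

**Example 3.3** (*The error is hard to approximate for convex programs*) Take a graph on $\{1,\dots,n\}$ with edge set $E$ and independence number $\alpha$. Let $g_i(x)=-x_i$ and

$$f(x)=\sum_{\{i,j\}\in E}\big((1-x_i-x_j)^+\big)^3+\sum_{i=1}^n\big((|x_i|-2)^+\big)^3.$$

This function is convex, coercive and $C^2$, and $f^*=0$. If $\theta\varepsilon\le1$ and $n\delta q\varepsilon^v\le1$, then

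$$f^*-\min_{\mathbb R^n}\varphi_{q,\varepsilon,v}=\alpha\,\delta q\varepsilon^v.$$

Indeed, if two adjacent coordinates are negative, then $\varphi_{q,\varepsilon,v}>1-n\delta q\varepsilon^v\ge0$. Otherwise at most $\alpha$ constraints are violated, so $\varphi_{q,\varepsilon,v}\ge-\alpha\delta q\varepsilon^v$. Equality holds when $x_i=-\theta\varepsilon$ on a maximum independent set and $x_i=1+\theta\varepsilon$ elsewhere.

For every $\gamma>0$, approximating $\alpha$ within a factor $n^{1-\gamma}$ is NP-hard [18]. The same therefore holds for the error above, where $n=m$.

**Example 3.4** (*Slater's condition cannot replace Assumption 2*) Let $X=\mathbb R^2$, $f=x_1^2+x_2^2$, $g_1=2x_2$ and $g_2=x_2+x_1^2$, with $\{\tau_k\}$ bounded. This convex program satisfies Slater's condition. Both constraints are active only at the origin, where

$$\delta\le W(0)=-\min_t\{\psi(2t)+\psi(t)\}<2\delta.$$

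Thus $V(\tau)=-\tau W(0)$. However, at a point with $x_2=x_1^2=\theta\varepsilon_k/2$ we have $\varphi_k=-2\delta\tau_k+O(\varepsilon_k)$. Since $\omega_k/\tau_k\to0$, the estimate (1.6) fails.

## References

[1] Zangwill W I. Non-linear programming via penalty functions [J]. *Management Science*, 1967, **13**: 344-358.

[2] Wu Z Y, Bai F S, Yang X Q, Zhang L S. An exact lower order penalty function and its smoothing in nonlinear programming [J]. *Optimization*, 2004, **53**: 51-68.

[3] Meng Z Q, Dang C Y, Yang X Q. On the smoothing of the square-root exact penalty function for inequality constrained optimization [J]. *Computational Optimization and Applications*, 2006, **35**: 375-398.

[4] Lian S J. On the smoothing of the lower order exact penalty function for inequality constrained optimization [J]. *Operations Research Transactions*, 2012, **16**.

[5] Lian S J, Duan Y Q. Smoothing of the lower-order exact penalty function for inequality constrained optimization [J]. *Journal of Inequalities and Applications*, 2016: 185.

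[6] Lian S J, Niu N N. Smoothing approximation to the lower order exact penalty function for inequality constrained optimization [J]. *Journal of Inequalities and Applications*, 2018: 131.

[7] Dolgopolik M V. A unifying theory of exactness of linear penalty functions II: parametric penalty functions. arXiv:1807.05570.

[8] Dal Maso G. An Introduction to Γ-Convergence [M]. Boston: Birkhäuser, 1993.

[9] Cominetti R, San Martín J. Asymptotic analysis of the exponential penalty trajectory in linear programming [J]. *Mathematical Programming*, 1994, **67**: 169-187.

[10] Auslender A, Cominetti R, Haddou M. Asymptotic analysis for penalty and barrier methods in convex and linear programming [J]. *Mathematics of Operations Research*, 1997, **22**: 43-62.

[11] Mohimani H, Babaie-Zadeh M, Jutten C. A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm [J]. *IEEE Transactions on Signal Processing*, 2009, **57**: 289-301.

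[12] Kanzow C, Weiß F. An exact penalty approach for general $\ell_0$-sparse optimization problems. arXiv:2312.15706.

[13] Ge D, Jiang X, Ye Y. A note on the complexity of $L_p$ minimization [J]. *Mathematical Programming*, 2011, **129**: 285-299.

[14] Janin R. Directional derivative of the marginal function in nonlinear programming [J]. *Mathematical Programming Study*, 1984, **21**: 110-126.

[15] Minchenko L, Stakhovski S. On relaxed constant rank regularity condition in mathematical programming [J]. *Optimization*, 2011, **60**: 429-440.

[16] Andreani R, Haeser G, Schuverdt M L, Silva P J S. A relaxed constant positive linear dependence constraint qualification and applications [J]. *Mathematical Programming*, 2012, **135**: 255-273.

[17] Rockafellar R T. Convex Analysis [M]. Princeton: Princeton University Press, 1970.

[18] Zuckerman D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number [J]. *Theory of Computing*, 2007, **3**: 103-128.
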